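# Rough Boundaries Can Improve Convergence Rates for Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

Let $f_\lambda$ minimize $\lambda|u|_m^2+|f-u|_0^2$ on a bounded open set $\Omega\subset\mathbb R^d$. On an interval, boundary effects reduce the order of $|f-f_\lambda|_0^2$ for $f=x_1^m$ from $\lambda^2$ to $\lambda^{1+1/2m}$. We show that, for this $f$, the exponent cannot be raised on any bounded simply connected plane domain. For $d\ge3$ and every $0<\alpha<1$, however, we construct a contractible domain, with boundary of Minkowski dimension $d-\alpha$, on which
$$|f-f_\lambda|_0^2\asymp\lambda^{2-(2m-1)\alpha/2m}.$$
No bounded open set with this boundary dimension gives a larger exponent. The upper estimate holds for all smooth functions of the first $d-2$ variables, without boundary conditions.

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^d$ be bounded, open and nonempty, and let $m\ge1$. Denote by $H^m(\Omega)$ the space of those $u\in L^2(\Omega)$ whose weak derivatives of order $m$ lie in $L^2(\Omega)$. Write $|u|_0$ for the $L^2$ norm and put
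$$a(u,v)=\int_\Omega\sum_{|\beta|=m}\frac{m!}{\beta!}D^\beta u\,D^\beta v,\qquad |u|_m^2=a(u,u).$$
The Tikhonov regularizer $f_\lambda$ of $f$ is the minimizer of $\lambda|u|_m^2+|f-u|_0^2$ in $H^m(\Omega)$. Throughout,
$$h=\lambda^{1/2m},$$
and all rates refer to $h\to0$. In one variable the following is known [14].

**THEOREM 1 (Utreras).** *If $\Omega=(0,1)$ and $f\in H^{2m}(0,1)$, then $|f-f_\lambda|_0^2=O(h^{2m+1})$. If, in addition, $f^{(m)},\dots,f^{(2m-1)}$ vanish at both end points, then $|f-f_\lambda|_0^2=O(h^{4m})$.*

The second assertion goes back to Locker and Prenter [8], and cubic smoothing splines were treated by Rice and Rosenblatt [12]. The threshold $2m+1$ persists on smooth domains in every dimension, as one sees from Grisvard's description of interpolation spaces with boundary conditions [5]. Johnson [6] found the corresponding limit for surface spline interpolation on a ball, and Karvonen, Santin and Wenzel [7] discuss the role of boundary conditions for general Sobolev kernels. Oehlert [10] reduces the boundary effect by changing the penalty.

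We keep the penalty and the data, and ask how far the exponent $2m+1$ can be raised by the shape of $\Omega$. One might expect an irregular boundary only to do harm, as it does to elliptic regularity in Costabel's example [3]. We know of no earlier example in which it raises this exponent.

For $f=x_1^m$ we prove the following.

* On every $\Omega$ the order $h^{4m}$ is impossible. If the $h$-neighborhood of $\partial\Omega$ has volume $O(h^\alpha)$, the exponent is at most $4m-(2m-1)\alpha$.
* On a simply connected plane domain, however rough, the exponent is at most $2m+1$.
* For $d\ge3$ the exponent $4m-(2m-1)\alpha$ is attained on a contractible domain, for every $0<\alpha<1$.

On a rectangular bar, the regularizer of a function of $x_1$ is the one-dimensional regularizer. Thus almost all of the loss in Theorem 1 can be recovered by thickening the interval to a three-dimensional bar and roughening its ends.

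In Section 2 we express the error as the norm of a linear functional and derive the general lower bound. Section 3 deals with the plane. We build the domain in Section 4 and determine its convergence rates in Section 5.

## 2. THE DUAL EXPRESSION FOR THE ERROR

For $f\in H^m(\Omega)$ put
$$\|v\|_h^2=|v|_0^2+h^{2m}|v|_m^2,\qquad E_f=E_f(\lambda)=\|f-f_\lambda\|_h^2 .$$
With $e=f-f_\lambda$, the Euler equation reads $\int_\Omega ev+\lambda a(e,v)=\lambda a(f,v)$. Hence
$$E_f=h^{4m}\sup_{0\ne v\in H^m(\Omega)}\frac{a(f,v)^2}{\|v\|_h^2}.\tag{1}$$
We write $E_i$ when $f=x_i^m/m!$. In that case $a(f,v)=\int_\Omega\partial_i^mv$. For $m=1$ these functionals also occur in the theory of reflecting Brownian motion on rough domains [2].

The next lemma is a standard spectral argument (cf. [9]).

**LEMMA 2.** *We always have $E_f=o(h^{2m})$. If $\gamma>2m$, then $|e|_0^2=O(h^\gamma)$ if and only if $E_f=O(h^\gamma)$. If $2m<\gamma<4m$ and $E_f\asymp h^\gamma$, then $|e|_0^2\asymp h^{2m}|e|_m^2\asymp h^\gamma$.*

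*Proof.* Let $\nu$ be the spectral measure of $f$ for the self-adjoint operator of the closed form $a$. Then $\int\mu\,d\nu<\infty$ and
$$|e|_0^2=\int\frac{(\lambda\mu)^2d\nu}{(1+\lambda\mu)^2},\qquad \lambda|e|_m^2=\int\frac{(\lambda\mu)^3d\nu}{(1+\lambda\mu)^2},\qquad E_f=\int\frac{(\lambda\mu)^2d\nu}{1+\lambda\mu}.$$
Consequently $E_f(\lambda)=\lambda\int_0^\lambda|f-f_s|_0^2\,s^{-2}ds$, which gives the first two assertions.

The range $\lambda\mu\notin[1/K,K]$ contributes at most $2K^{-2}E_f(K\lambda)+2KE_f(\lambda/K)$ to $E_f(\lambda)$. Under the last hypothesis this is at most $E_f(\lambda)/2$ for a large fixed $K$ and small $\lambda$. On the remaining range the three integrands are comparable. ∎

We also need a lower bound for the smoothing of an indicator function in one direction. For a bounded open set $D$ and $u=1_D$ let
$$J_D(t)=\min_w\{\|u-w\|^2+t^{2m}\|\partial_1^mw\|^2\}=\int\frac{(t\xi_1)^{2m}}{1+(t\xi_1)^{2m}}|\hat u|^2\,d\xi .\tag{2}$$
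Here $\|\cdot\|$ is the norm of $L^2(\mathbb R^d)$ and the Fourier transform is unitary. All cubes and rectangles below are parallel to the axes.

**LEMMA 3.** *If $D$ contains a cube of side $r$, then $J_D(t)\ge c_mr^{d-1}t$ for $0<t\le r$.*

*Proof.* By continuity, each line in the direction $x_1$ through the cube contains an interval $I$ of length $t$ on which $u$ has mean $1/2$. Then $\int_I|u-P|^2\ge ct$ for all polynomials $P$ of degree less than $m$. Otherwise, scaling and compactness would give a polynomial on $[0,1]$ with values in $\{0,1\}$ and mean $1/2$. On the other hand, $\int_I|w-P|^2\le Ct^{2m}\int_I|\partial_1^mw|^2$ for a suitable $P$. We combine these inequalities and integrate over the lines. ∎

Let $V(h)$ be the volume of $\{z\in\mathbb R^d:\operatorname{dist}(z,\partial\Omega)<h\}$. Looking at the lines through a cube in $\Omega$, we see that $V(h)\ge ch$.

**THEOREM 4.** *For every bounded open $\Omega\ne\emptyset$ there are positive constants such that, for small $h$,*
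$$E_1\,(E_1+\dots+E_d)^{2m-1}\ge c\,h^{2m(2m+1)},\tag{3}$$
$$E_f\le C_f\,h^{2m}V(h)\qquad\text{for } f\in C^{2m}(\mathbb R^d),\tag{4}$$
$$E_1\ge c\,h^{4m}V(h)^{1-2m}.\tag{5}$$

*Proof.* Let $u=1_\Omega$. Using only restrictions of functions in $H^m(\mathbb R^d)$ in (1), we get
$$E_i\ge h^{4m}\int\frac{\xi_i^{2m}}{1+|h\xi|^{2m}}|\hat u|^2\,d\xi>0 .$$
Define $w$ by $\hat w=\hat u\,1_{\{|h\xi|\le1\}}$ and put $S=h^{-2m}\sum_iE_i$. Then $\|u-w\|^2\le CS$ and $\|\partial_1^mw\|^2\le2h^{-4m}E_1$. By Lemma 3,
$$ct\le CS+2t^{2m}h^{-4m}E_1$$
for small $t$. Since $S\to0$, we may take $t=2CS/c$. This gives (3).

Next choose $\eta\in C_c^\infty(\Omega)$, equal to $1$ at distance more than $h/2$ from $\partial\Omega$, with $|D^\beta\eta|\le Ch^{-|\beta|}$. In $a(f,v)$ write $D^\beta f=\eta D^\beta f+(1-\eta)D^\beta f$, and integrate the first part by parts. We obtain
$$|a(f,v)|\le C(1+h^{-m}V^{1/2})|v|_0+CV^{1/2}|v|_m\le Ch^{-m}V^{1/2}\|v\|_h .$$
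This proves (4), and (5) follows from (3) and (4). ∎

By (3) and Lemma 2, $h^{-4m}E_1\to\infty$ on every $\Omega$. On a Lipschitz domain $V(h)\asymp h$, so $E_1\asymp h^{2m+1}$. Inequality (3) also shows that a gain in one direction forces a loss in another.

## 3. THE BEHAVIOR OF THE ERROR IN THE PLANE

Inequality (5) leaves room for a gain on rough domains. In the plane, simple connectivity rules out any gain in the exponent.

**THEOREM 5.** *Let $\Omega\subset\mathbb R^2$ be a bounded simply connected domain and $f(x,y)=x^m$. There is no $\gamma>2m+1$ for which $|f-f_\lambda|_0^2=O(h^\gamma)$.*

*Proof.* Otherwise Lemma 2 and (1) give $\varepsilon>0$ such that
$$\Big|\int_\Omega\partial_x^mv\Big|\le Ch^{1/2-m+\varepsilon}\|v\|_h,\qquad v\in H^m(\Omega),\quad0<h\le1.\tag{6}$$

*Step 1. Cutting off branches.* Call a component of the intersection of $\Omega$ with a vertical line a chord. Each chord divides $\Omega$ into exactly two components and is the relative boundary of both [11, Section 2.4].

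Exhaust $\Omega$ by an increasing sequence of connected finite unions of open rectangles. Take one of them, with $N$ rectangles, and let $D$ be the union of the chords that meet it. Then $D$ is open and connected, and it meets each vertical line in at most $N$ intervals. The constants $c,C$ below do not depend on $D$.

For two open rectangles in $\Omega$, the abscissas of the chords meeting both form an interval. Indeed, $\Omega$ contains every rectangle whose boundary it contains. Hence, inside any open rectangle in $\Omega$, the set $D$ is a finite union of vertical strips. It follows that $\Omega\cap\partial D$ is a locally finite union of chords $\sigma$. Let $x_\sigma$ be the abscissa of $\sigma$.

The connected set $D$ lies in one component of $\Omega\setminus\sigma$. The other component, $B_\sigma$, is a component of $\Omega\setminus\overline D$. Near each point of $\sigma$, one side belongs to $D$ and the other to $B_\sigma$. Every component of $\Omega\setminus\overline D$ has a boundary point on some $\sigma$, so $\Omega$ is the disjoint union of $D$, the $\sigma$ and the $B_\sigma$. Put
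$$W(s)=\sum_\sigma\big|\{y:(x_\sigma+s,y)\in B_\sigma\}\big|,\qquad A=\int W=|\Omega\setminus D| .$$

*Step 2. We show that $\|W\|_\infty\to0$ as $D$ increases to $\Omega$.* For $\psi\in C_c^\infty(0,\infty)$, the function equal to $\psi(x-x_\sigma)$ on each $B_\sigma$ and to $0$ elsewhere is smooth in $\Omega$. By (6),
$$\Big|\int W\psi^{(m)}\Big|\le Ch^{1/2-m+\varepsilon}\Big(\int W\big(\psi^2+h^{2m}|\psi^{(m)}|^2\big)\Big)^{1/2}.$$
Choose $\phi\in C_c^\infty(0,1)$ with integral $1$ and vanishing moments of orders $1,\dots,m-1$. Let $\phi_h=h^{-1}\phi(\cdot/h)$ and $W_h(s)=\int W(s+t)\phi_h(t)\,dt$. The difference $\phi_{h/2}-\phi_h$ is the $m$th derivative of a function supported in $(0,h)$ and bounded by $Ch^{m-1}$. Therefore
$$|W_{h/2}(s)-W_h(s)|\le Ch^\varepsilon\Big(\frac1h\int_s^{s+h}W\Big)^{1/2},\qquad s>0.\tag{7}$$

By the Cauchy–Schwarz inequality, (7) remains true when $W$ is replaced by the bounded continuous function $r^{-1}\int_s^{s+r}W$. Let $S$ be the supremum of that function over $s>0$. Summing (7) over $h,h/2,\dots$ gives $S\le CA/h+Ch^\varepsilon S^{1/2}$. We solve for $S$, let $r\to0$, and argue symmetrically for $s<0$. The result is
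$$\|W\|_\infty\le C(A/h+h^{2\varepsilon}),\qquad0<h\le1 .$$
Since $A\to0$, the assertion follows.

*Step 3. A test function.* Let $u=1_D$ and let $w$ be the minimizer in (2) for $t=h$. Thus $\hat w=(1+(h\xi_1)^{2m})^{-1}\hat u$. By Lemma 3, for small $h$,
$$J:=J_D(h)=\int u(u-w)\ge ch .$$
Let $v$ be the convolution, in $y$ only, of $(-1)^mh^{2m}\partial_x^mw$ with a standard mollifier of width $\eta h$, where $0<\eta<1$. Then $\partial_x^mv$ is the mollification of $u-w$.

The kernel of the multiplier $(1+\xi_1^{2m})^{-1}$ and its first $2m$ derivatives are finite measures. This fact and Plancherel's theorem give
$$\|\partial_x^jv\|_\infty\le Ch^{m-j}\quad(0\le j\le m),\qquad\|v\|_{h,\mathbb R^2}^2\le C_\eta h^{2m}J .$$
Mollification changes $u$ by at most $CN\eta h$ in $L^1$, and $\|u-w\|_\infty\le C$. Hence
$$\Big|\int_D\partial_x^mv-J\Big|\le CN\eta h .$$

Fix $\zeta\in C_c^\infty(-1,1)$ equal to $1$ near $0$. Let $\tilde v=\zeta((x-x_\sigma)/h)\,v$ on each $B_\sigma$, and $\tilde v=v$ on the rest of $\Omega$. The factor multiplying $v$ is smooth in $\Omega$. By Leibniz' rule, estimating the intermediate derivatives of $v$ on $\mathbb R^2$,
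$$\|\tilde v\|_h\le C\|v\|_{h,\mathbb R^2},\qquad\Big|\int_{\Omega\setminus D}\partial_x^m\tilde v\Big|\le C\int_{-h}^hW .$$
Applying (6) to $\tilde v$, we find $J\le CN\eta h+Ch\|W\|_\infty+C_\eta h^{1/2+\varepsilon}J^{1/2}$. Thus
$$c\le J/h\le C\|W\|_\infty+CN\eta+C_\eta h^{2\varepsilon}.$$
We make the right side less than $c$ by choosing first $D$, then $\eta$, then $h$. This is a contradiction. ∎

## 4. THE CONSTRUCTION OF THE DOMAIN

In the preceding proof, test functions could be chosen independently on different branches. In three dimensions we can prevent this by tying the branches together with thin walls.

We regard the cross section of the domain as a square that is filled in the course of time. Cells of size at most $h$ will be filled smoothly, on average, during the much longer time $h^\alpha$. Two known ideas lie behind this: a finely oscillating Neumann boundary acts like a layer of intermediate density [1], and a very irregular function can have a smooth occupation density [4].

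Fix $d\ge3$, $0<\alpha<1$ and an integer $n\ge\max(2m+1,1/\alpha)$. Let $\theta$ be the distribution function of a sum of $n$ independent variables uniform on $[0,1]$, so that $\theta'$ is a B-spline. Then $\theta\in C^m(\mathbb R)$, $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[n,\infty)$, and $\theta(\tau)=\tau^n/n!$ on $[0,1]$. In particular,
$$|\theta^{(j)}(\tau)|^2\le C\tau^{n+1},\qquad1\le j\le m,\quad0<\tau<n.\tag{8}$$
For an integer $b\ge2$, separating the first digit in base $b$ of each variable gives the refinement equation
$$\theta(\tau)=\sum_{i=0}^qc_i\,\theta(b\tau-i),\qquad q=n(b-1),\tag{9}$$
where $c_i>0$, $\sum c_i=1$ and $c_0=b^{-n}$. We shall realize the $c_i$ as areas by means of the following result [13].

**THEOREM 6 (Stromquist and Woodall).** *Given $m$ nonatomic probability measures on an interval and $0<s<1$, there is a union of at most $m$ intervals to which each of them assigns the value $s$.*

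Call a subset $X$ of $[0,1]$ or of $Q=[0,1]^2$ *balanced* if every polynomial of degree less than $m$ has the same mean on $X$ as on the whole interval or square. Complements and products of balanced sets are balanced.

Let $0=z_0<\dots<z_m=1$ be the nodes of the Gauss–Lobatto rule. We use only that its weights $\omega_j$ are positive and that it is exact in degrees less than $m$. Let $\Gamma$ be the grid of points of $Q$ having at least one coordinate among the $z_j$. Put $\delta=b^{-n-1}$.

**LEMMA 7.** *There is $C_0=C_0(m,n)$ such that, for all large $b$, the square $Q$ can be cut into at most $C_0b$ rectangular pieces, with labels in $\{0,\dots,q\}$, having these properties.*

(a) *The union of the pieces with label $i$ is balanced and has area $c_i$.*

(b) *Pieces with label $0$ have sides at least $2\delta$, and their interiors miss $\Gamma$. All other pieces are at distance at least $2\delta$ from $\Gamma$.*

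(c) *Any two pieces with label $0$ are joined by a chain of such pieces in which neighbors share a segment. Every other piece shares a segment with a piece of label $0$.*

*Proof.* Consider
$$F=\bigcup_{j=0}^m\,[z_j-\varepsilon a_jz_j,\ z_j+\varepsilon a_j(1-z_j)] .$$
The $m$ equations $\varepsilon^{-1}\int_Fs^l\,ds=1/(l+1)$, $0\le l<m$, are polynomial in $(\varepsilon,a)$. At $\varepsilon=0$ they become $\sum_ja_jz_j^l=1/(l+1)$. This system has full rank and is solved by $a=\omega$. By the implicit function theorem, for small $\varepsilon>0$ there is $a$ near $\omega$ for which $F$ is balanced and $|F|=\varepsilon$. Take the small root $\varepsilon$ of $2\varepsilon-\varepsilon^2=c_0$, and let $G=[0,1]\setminus F$.

A balanced finite union of intervals can be split into two balanced sets, in any given proportion, by at most $2m$ cuts. To see this, lay its intervals end to end and apply Theorem 6 to the measures coming from the normalized densities $s^l(1-s)^{m-1-l}$, $0\le l<m$. Repeating this, we split $G$ into balanced sets $G_1,\dots,G_q$ with $|G_i|=c_i/|G|$ and at most $m+2mq$ intervals in all.

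For $i\ge1$, the pieces with label $i$ are the products of an interval of $G$ with an interval of $G_i$. The pieces with label $0$ are obtained by cutting $Q\setminus(G\times G)$ along the horizontal and vertical lines through the $z_j$ and the end points of $F$. Properties (a) and (c) are immediate. The lengths and distances in (b) are at least $c(m)b^{-n}$, which exceeds $2\delta$ for large $b$. ∎

Fix $b$ so large that Lemma 7 applies and
$$8C_0b\le b^{1/\alpha}.\tag{10}$$
From now on constants may depend on $b$ and on the chosen pieces. Put
$$\ell_k=b^{-k},\qquad h_k=b^{-k/\alpha},\qquad\text{so that}\quad\ell_k=h_k^\alpha .$$

We define closed rectangles $R$, called cells, with starting times $t_R$. The only cell of generation $0$ is $Q$, and $t_Q=0$. Given a cell $R$ of generation $k$, transfer the pieces and the grid to $R$ by scaling the two coordinates. Call the transferred grid $\Gamma_R$. For each transferred piece let $\rho$ be the minimum of $h_{k+1}$ and its shorter side, and cut it into equal rectangles with sides in $[\rho/2,\rho]$. These are the children of $R$. A child $R'$ inherits the label $i$ of its piece, and
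$$t_{R'}=t_R+i\ell_{k+1}.$$

Let $s_R$ be the shorter side of $R$. The longer side is at most $\min(2s_R,h_k)$. Every child satisfies $s_{R'}\ge cs_R$, so the number of children is bounded. Since $b^{-1/\alpha}\ge2\delta$, property (b) gives
$$s_{R'}\ge\delta s_R\qquad\text{for children with label }0.\tag{11}$$

Attach to $R$ the interval $I_R=(t_R,t_R+n\ell_k)$. It contains the intervals of all children of $R$. Therefore the upper semicontinuous functions
$$g_k(y)=\max\{t_R+n\ell_k:\ R\ni y\text{ of generation }k\}$$
decrease to an upper semicontinuous function $g:Q\to[0,n]$. On the interior of $R$ the values of $g$ lie in $\overline{I_R}$. We define
$$\Omega_\alpha=\{(x,y)\in\mathbb R^{d-2}\times(0,1)^2:\ |x|<n+1-g(y)\}.\tag{12}$$
This set is open, and shrinking $x$ to $0$ shows that it is contractible. With $t=t(x)=n+1-|x|$, its section at $x$ is
$$S_t=\{y\in(0,1)^2:g(y)<t\}.$$

**LEMMA 8.** *For $\Omega_\alpha$ we have $V(h)=O(h^\alpha)$.*

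*Proof.* Let $p_k$ be the sum of the perimeters of the cells of generation $k$. A piece with sides $s\le s'$ produces children of total perimeter at most $8ss'/\rho\le8s'+8ss'/h_{k+1}$. Thus
$$p_{k+1}\le4C_0b\,p_k+8/h_{k+1},$$
and (10) gives $p_k\le16/h_k$. The union $\Sigma_k$ of the boundaries of these cells is connected. Its $h$-neighborhood therefore has area at most $Ch/h_k$ for $h\le1$.

It suffices to take $h=h_k$. The points $y$ within $h$ of $\Sigma_0$ contribute $O(h)$ to $V(h)$. For any other $y\in Q$, let $j\le k$ be the largest index for which the disk of radius $h$ about $y$ misses $\Sigma_j$. On that disk $g$ varies by at most $n\ell_j$. Hence the $x$ with $\operatorname{dist}((x,y),\partial\Omega_\alpha)<h$ form a set of measure at most $C\ell_j$. If $j<k$, then $y$ lies within $h$ of $\Sigma_{j+1}$. Since $\ell_j/h_j$ grows geometrically,
$$V(h_k)\le C\Big(h_k+\ell_k+\sum_{j<k}\ell_j\frac{h_k}{h_{j+1}}\Big)\le C\ell_k .\qquad∎$$

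We next show that a neighborhood of $\Gamma_R$ is filled soon after time $t_R$.

**LEMMA 9.** *Let $R$ have generation $k$, let $0<\tau<n$, and let $y\in R$ satisfy $\operatorname{dist}(y,\Gamma_R)<(\tau/nb)^{n+1}s_R$. Then every sufficiently late descendant $R^*$ of $R$ containing $y$ has $\sup I_{R^*}<t_R+\tau\ell_k$.*

*Proof.* Choose $j\ge1$ with $\tau/nb\le b^{-j}<\tau/n$. Then $\operatorname{dist}(y,\Gamma_R)<\delta^js_R$. Let $R=R_0\supset R_1\supset\dots\supset R_j\ni y$ be successive children. The grid $\Gamma_{R_l}$ misses the interior of $R_{l+1}$, and $\partial R_{l+1}\subset\Gamma_{R_{l+1}}$. Hence $\operatorname{dist}(y,\Gamma_{R_l})$ does not increase with $l$. By (b), (11) and induction, $R_1,\dots,R_j$ all have label $0$. Thus $\sup I_{R_j}=t_R+nb^{-j}\ell_k<t_R+\tau\ell_k$. ∎

For $w>0$ put
$$\mathcal N(R,w)=\{y\in R:\operatorname{dist}(y,\Gamma_R)<ws_R\},$$
and let $N(R,w)$ be its interior. Let $U_i(R,w)$ be the interior of the union of the sets $\mathcal N(R',w)$ over the children $R'$ with label $0$ or $i$. Write $\mathcal P$ for the polynomials in $y$ of degree less than $m$.

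**LEMMA 10.** *There are $w_0\in(0,1]$ and $C$ such that the following hold for all $R$, $i$ and $0<w\le w_0$.*

(i) *For $P\in\mathcal P$, $\ \sup_R|P|\le Cs_R^{-1}w^{-1/2}\|P\|_{L^2(N(R,w))}$.*

(ii) *If $U=N(R,w)$ or $U=U_i(R,w)$, and $v\in H^m(U)$, then $\|v-P\|_{L^2(U)}\le Cs_R^m|v|_{m,U}$ for some $P\in\mathcal P$.*

*Proof.* Scale so that $s_R=1$. The set $N(R,w)$ contains $m+1$ uniformly separated horizontal strips of width $w$. Choose one line in each. Lagrange interpolation bounds $\sup_R|P|^2$ by $C$ times the sum of the integrals of $P^2$ along these lines. Averaging over the lines gives (i).

For (ii), we cover $U$, up to a null set, by a bounded number of open rectangles $T\subset U$ of width comparable to $w$ and length at most $2$. We require any two of them to be joined by a chain in which neighbors have a common square of side $cw$.

For $N(R,w)$ the horizontal and vertical strips have this property. For $U_i(R,w)$ take the strips of all the children concerned. Adjacent children in one piece share a whole side. If two pieces share a segment, its length is bounded below, and it is covered by boundedly many sides of children. So some pair of their children share a segment of length at least $c$. Along each of these common sides and segments, add the rectangle formed by the two adjoining strips. By (c), the resulting family is connected in the required sense.

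Let $\varphi\in H^1(T)$, and denote means by subscripts. We have $\|\varphi-\varphi_T\|_{L^2(T)}\le C\|\nabla\varphi\|_{L^2(T)}$. For a square $B\subset T$ of side $cw$ we also have
$$|\varphi_B-\varphi_T|\le Cw^{-1/2}\|\nabla\varphi\|_{L^2(T)}.$$
This follows by comparing means along a chain of $O(1/w)$ overlapping squares and using the Cauchy–Schwarz inequality. Since $|U|\le Cw$, we conclude that
$$\|\varphi-\varphi_U\|_{L^2(U)}\le C\|\nabla\varphi\|_{L^2(U)},\qquad\varphi\in H^1(U).$$

The lower derivatives of $v$ are square integrable on each $T$, hence on $U$. Choose $P$ so that all derivatives of $v-P$ of order less than $m$ have mean zero on $U$, and apply the last inequality $m$ times. ∎

## 5. CONVERGENCE RATES ON THE CONSTRUCTED DOMAIN

A function on $S_t$ need not be defined on the whole of a cell $R$, so we introduce a substitute for its integral over $R$. Let $\Pi v$ be the orthogonal projection of $v$ onto $\mathcal P$ in $L^2(N(R,w))$, and set $M_R^wv=\int_R\Pi v$. By Lemma 10(i),
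$$\Big|M_R^wv-\int_RP\Big|\le Cs_Rw^{-1/2}\|v-P\|_{L^2(N(R,w))},\qquad P\in\mathcal P.\tag{13}$$

For $R$ of generation $k$ put $\tau_R=(t-t_R)/\ell_k$ and $\theta_R(t)=\theta(\tau_R)$. For $t\in I_R$ put
$$w_R=w_0(\tau_R/nb)^{n+1},\qquad M_R=M_R^{w_R}.$$
By Lemma 9, $N(R,w_R)\subset S_t$. Thus $M_Rv$ is defined for functions $v$ on $S_t$.

All children of $R$ with label $i$ have the same $I_{R'}$, $\theta_{R'}$ and $w_{R'}$. We denote these by $I_{R,i}$, $\theta_{R,i}$ and $w_{R,i}$.

**LEMMA 11.** *If $t\in I_{R,i}$ and $v\in H^m(S_t)$, then*
$$\Big|\sum_{R'}M_{R'}v-c_iM_Rv\Big|\le Cs_R^{m+1}w_{R,i}^{-1/2}\,|v|_{m,R\cap S_t},$$
*where the sum runs over the children of $R$ with label $i$.*

*Proof.* Write $w=w_{R,i}$ and $U=U_i(R,w)$. A point of $U$ is interior to $R$ and belongs only to children with label $0$ or $i$. It lies in $\mathcal N(R',w)$ for each child $R'$ containing it. Children with label $0$ start no later than those with label $i$, so Lemma 9 gives $U\subset S_t$.

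Take $w'=cw$ with a small fixed $c$. Since $\tau_R\ge\tau_{R'}/b$ for the children with label $i$, we have $w'\le w_R$. By (b), a point $y\in N(R,w')$ lies in a child $R'$ with label $0$, and
$$\operatorname{dist}(y,\Gamma_{R'})\le\operatorname{dist}(y,\Gamma_R)<ws_{R'}.$$
Hence $N(R,w')\subset U$.

Let $P$ be the polynomial given by Lemma 10(ii) for $U$. Property (a) says that $\sum_{R'}\int_{R'}P=c_i\int_RP$. So (13) gives the asserted bound for $\sum_{R'}M_{R'}v-c_iM_R^{w'}v$. Using (13) with the polynomial given by Lemma 10(ii) for $N(R,w_R)$, we get the same bound for $M_R^{w'}v-M_Rv$. ∎

Now let $f=f(x)$ belong to $C^{2m}(\mathbb R^{d-2})$. By Leibniz' rule, for $\vartheta=\theta_R$,
$$(-1)^m\sum_{|\beta|=m}\frac{m!}{\beta!}D_x^\beta\big[\vartheta(t(x))D_x^\beta f\big]=\vartheta(t(x))(-\Delta)^mf+\mathcal B\vartheta,\tag{14}$$
where
$$\mathcal B\vartheta=\sum_{j=1}^mb_j(x)\,\vartheta^{(j)}(t(x)).$$
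The $b_j$ do not depend on $\vartheta$ and are bounded for $1\le|x|\le n+1$. The singularity of $t(x)$ at $0$ plays no part, since $\theta_R(t(x))=1$ for $|x|\le1$.

The function $\mathcal B\theta_R$ vanishes outside the shell $X_R=\{x:t(x)\in I_R\}$. By (8),
$$|X_R|\le C\ell_k,\qquad|\mathcal B\theta_R|\le C\ell_k^{-m}w_R^{1/2}\quad\text{on }X_R.\tag{15}$$
The factor $w_R^{1/2}$ will cancel the loss caused by the thinness of the walls.

**LEMMA 12.** *For all $k\ge0$ and $v\in H^m(\Omega_\alpha)$,*
$$|a(f,v)|\le C_f\,\ell_k^{1/2-m}\big(|v|_0+h_k^m|v|_m\big).$$

*Proof.* For almost every $x$, the section $v(x,\cdot)$ lies in $H^m(S_{t(x)})$. Define
$$L(v)=a(f,v)-\int_{\Omega_\alpha}v\,(-\Delta)^mf,\qquad L_k(v)=\sum_R\int_{X_R}\mathcal B\theta_R\;M_Rv(x,\cdot)\,dx,$$
where $R$ runs over generation $k$. We use (13) with $P=0$, then (15), the Cauchy–Schwarz inequality and $\sum_Rs_R^2\le1$. This gives
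$$|L_k(v)|\le C\ell_k^{-m}\sum_Rs_R\int_{X_R}\|v(x,\cdot)\|_{L^2(R\cap S_t)}\,dx\le C\ell_k^{1/2-m}|v|_0.\tag{16}$$

By (9), $\theta_R=\sum_ic_i\theta_{R,i}$. Consequently
$$L_{k+1}(v)-L_k(v)=\sum_R\sum_i\int\mathcal B\theta_{R,i}\,\Big(\sum_{R'}M_{R'}-c_iM_R\Big)v(x,\cdot)\,dx,$$
with the inner sum as in Lemma 11. That lemma, the bound $s_R\le h_k$ and the same computation yield
$$|L_{k+1}(v)-L_k(v)|\le C\ell_k^{1/2-m}h_k^m|v|_m.\tag{17}$$
The numbers $\ell_k^{1/2-m}h_k^m$ decrease geometrically. Hence $L_k$ converges to a bounded functional on $H^m(\Omega_\alpha)$. If this limit is $L$, the lemma follows from (16) and (17).

To identify the limit, let $v_r(x,y)=v(rx,y)$, $0<r<1$. By (12) and the continuity of dilations in $L^2$, $v_r\to v$ in $H^m(\Omega_\alpha)$ as $r\to1$. So it is enough to consider $v_r$. This function is of class $H^m$ on a dilated domain which, for large $k$, contains all the cylinders
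$$Z_R=\{|x|<n+1-t_R\}\times\operatorname{int}R$$
of generation $k$.

We may therefore apply (13) with a polynomial approximating $v_r(x,\cdot)$ on the whole of $R$. It shows that replacing $M_R$ by $\int_R$ changes $L_k(v_r)$ by $O(\ell_k^{1/2-m}h_k^m)$. Integrating by parts in $x$ and using (14), we obtain
$$L_k(v_r)=\sum_R\int_{Z_R}\theta_R(t(x))\Big[\sum_{|\beta|=m}\frac{m!}{\beta!}D_x^\beta f\,D_x^\beta v_r-v_r(-\Delta)^mf\Big]+o(1).$$
Suppose that $y$ lies on no cell boundary and $t(x)\ne g(y)$. Then, for the cell $R$ of generation $k$ containing $y$, the factor $\theta_R(t(x))$ equals $1_{\Omega_\alpha}(x,y)$ once $k$ is large. By dominated convergence, $L_k(v_r)\to L(v_r)$. ∎

Our main result follows.

**THEOREM 13.** *Let $m\ge1$, $d\ge3$ and $0<\alpha<1$. The bounded contractible domain $\Omega_\alpha$ has the following properties.*

(i) *For every $f\in C^{2m}(\mathbb R^d)$ depending only on the first $d-2$ variables,*
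$$|f-f_\lambda|_0^2+\lambda|f-f_\lambda|_m^2=O\big(\lambda^{2-(2m-1)\alpha/2m}\big).$$

(ii) *For $f=x_1^m$, each of the two terms on the left has exactly this order. On no bounded open set whose boundary has upper Minkowski dimension at most $d-\alpha$ does $|f-f_\lambda|_0^2$ admit a larger exponent.*

(iii) *We have $V(h)\asymp h^\alpha$ and $E_{d-1}+E_d\asymp h^{2m+\alpha}$. Thus $\partial\Omega_\alpha$ has Minkowski dimension $d-\alpha$, and none of* (3), (4), (5) *can be improved in order on $\Omega_\alpha$.*

*Proof.* Choose $k$ with $h_{k+1}<h\le h_k$, so that $\ell_k\asymp h^\alpha$. Lemma 12 and (1) give
$$E_f\le Ch^{4m-(2m-1)\alpha},\tag{18}$$
which is (i).

For $f=x_1^m$ the reverse inequality follows from (5) and Lemma 8, and Lemma 2 then gives the order of each term. On any set whose boundary has upper Minkowski dimension at most $d-\alpha$, we have $V(h)=O(h^{\alpha'})$ for every $\alpha'<\alpha$. So (5) and Lemma 2 exclude a larger exponent. This proves (ii).

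Inserting (18) in (5) and (3) gives $V(h)\ge ch^\alpha$ and $\sum_iE_i\ge ch^{2m+\alpha}$. By (18), the terms with $i\le d-2$ are $o(h^{2m+\alpha})$. The upper bounds in (iii) come from Lemma 8 and (4). ∎

When $m=1$, the domain can be adapted to arbitrary smooth data.

**COROLLARY 14.** *Let $m=1$, $d\ge3$ and $0<\alpha<1$. For every nonconstant $f\in C^\infty(\mathbb R^d)$ there is a bounded contractible domain on which $|f-f_\lambda|_0^2\asymp\lambda^{2-\alpha/2}$.*

*Proof.* Straighten the field $\nabla f$ near a point where it does not vanish, and rescale. This gives a diffeomorphism $\Phi$, defined near $\overline{\Omega}_\alpha$, that carries $\partial_1$ to $\kappa\nabla f$ for a constant $\kappa>0$. Let $\mathcal J=|\det D\Phi|$. On $\Phi(\Omega_\alpha)$,
$$\kappa\,a(f,v)=\int_{\Omega_\alpha}\mathcal J\,\partial_1(v\circ\Phi)=\int_{\Omega_\alpha}\partial_1(\mathcal J\cdot v\circ\Phi)+O(|v|_0).$$
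The map $v\mapsto\mathcal J\cdot v\circ\Phi$ is an isomorphism for the norms $\|\cdot\|_h$, uniformly in $h\le1$. By (1) and Theorem 13, $E_f\asymp h^{4-\alpha}$, and Lemma 2 applies. ∎

For the penalty of the cubic spline, $m=2$, and $f=x_1^2$, the squared error has order $\lambda^{5/4}$ on every bounded Lipschitz domain and order $\lambda^{2-3\alpha/4}$ on $\Omega_\alpha$.

For $m=1$, the spectral formulas in Lemma 2 translate our results into statements about the Neumann Laplacian. On $\Omega_\alpha$ the function $x_1$ belongs to the domain of $(-\Delta_N)^s$ for every $s<1-\alpha/4$. On a bounded Lipschitz domain, or a bounded simply connected plane domain, this fails for every $s>3/4$.

All these estimates concern exact data. We make no claim about the variance term that noisy data would add. We also do not know whether Theorem 5 holds for all bounded plane domains.

## REFERENCES

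1. R. BRIZZI AND J.-P. CHALOT, Boundary homogenization and Neumann boundary value problem, *Ricerche Mat.* **46** (1997), 341–387.
2. Z. Q. CHEN, P. J. FITZSIMMONS, AND R. J. WILLIAMS, Reflecting Brownian motions: Quasimartingales and strong Caccioppoli sets, *Potential Anal.* **2** (1993), 219–243.
3. M. COSTABEL, On the limit Sobolev regularity for Dirichlet and Neumann problems on Lipschitz domains, arXiv:1711.07179.
4. D. GEMAN AND J. HOROWITZ, Occupation densities, *Ann. Probab.* **8** (1980), 1–67.
5. P. GRISVARD, Caractérisation de quelques espaces d'interpolation, *Arch. Rational Mech. Anal.* **25** (1967), 40–63.
6. M. J. JOHNSON, A bound on the approximation order of surface splines, *Constr. Approx.* **14** (1998), 429–438.
7. T. KARVONEN, G. SANTIN, AND T. WENZEL, General superconvergence for kernel-based approximation, arXiv:2505.11435.
8. J. LOCKER AND P. M. PRENTER, Regularization with differential operators. I. General theory, *J. Math. Anal. Appl.* **74** (1980), 504–529.
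9. A. NEUBAUER, On converse and saturation results for Tikhonov regularization of linear ill-posed problems, *SIAM J. Numer. Anal.* **34** (1997), 517–527.
10. G. W. OEHLERT, Relaxed boundary smoothing splines, *Ann. Statist.* **20** (1992), 146–160.
11. CH. POMMERENKE, "Boundary Behaviour of Conformal Maps," Springer, Berlin, 1992.
12. J. RICE AND M. ROSENBLATT, Smoothing splines: Regression, derivatives and deconvolution, *Ann. Statist.* **11** (1983), 141–156.
13. W. STROMQUIST AND D. R. WOODALL, Sets on which several measures agree, *J. Math. Anal. Appl.* **108** (1985), 241–248.
14. F. I. UTRERAS, Boundary effects on convergence rates for Tikhonov regularization, *J. Approx. Theory* **54** (1988), 235–249.
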